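# A SHORT PROOF OF THE ORACLE PROPERTY FOR REGULARIZED ESTIMATING EQUATIONS OF SPATIAL POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Thurman, Fu, Guan and Zhu (2015) showed that a weighted estimating equation with an adaptive Lasso penalty gives a consistent, sparse and asymptotically normal estimate of the coefficients of a log-linear intensity. We give a short proof that includes the central limit theorem for the score. The assumptions are a fixed number of bounded covariates, bounded deterministic weights, regularly growing windows, integrable cumulant densities up to order four, a mixing condition, nondegenerate information and covariance matrices, and the original rates for the tuning parameters. Normality of the score is obtained by cutting the window into a fixed number of parallel strips. The three conclusions then follow from one identity for the score at the estimate.

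*Key words and phrases:* Adaptive Lasso, central limit theorem, increasing domain asymptotics, spatial point patterns, strong mixing, weighted estimating equations.

## 1. Introduction

Maps of trees or of disease cases often come with many candidate covariates, and the mapped events are seldom independent. The likelihood of a clustered point process is usually intractable, so its intensity is commonly fitted with the Poisson score, which remains unbiased under dependence (Waagepetersen (2007)). Guan and Loh (2007) established asymptotic normality of this fit on growing windows, and Guan and Shen (2010) introduced weights to improve its efficiency. Thurman et al. (2015) added an adaptive Lasso penalty (Zou (2006)) and proved the oracle property: the zero coefficients are identified, and the others have the limit law they would have if the correct model were known.

A result of this kind has two components. The first is an analysis of the penalized criterion. Choiruddin, Coeurjolly and Letué (2018), who extend the result to other penalties, follow Fan and Li (2001). That scheme uses one expansion to locate a local optimum, a second to find the signs of the derivatives near zero, and a third to linearize the estimate. Coeurjolly, Ba and Choiruddin (2023) obtain consistency and sparsity with random tuning parameters.

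The second component is a central limit theorem for the score, which is generally quoted or, as in Choiruddin, Coeurjolly and Letué (2023), assumed. Its proofs by blocking tile the window with a growing number of squares, whose sides and gaps are powers of the window size matched to the mixing rate (Guan and Loh (2007); Yang and Guan (2024)). Biscio and Waagepetersen (2019) adapt the method of Bolthausen (1982) instead.

Here we prove both components directly. For the score we use $q$ parallel strips, and hold $q$ fixed while the window grows. The error in the normal approximation to the characteristic function is nearly subadditive over the strips, and each strip contributes $O(q^{-3/2})$. There is then no need to balance exponents, count boundary blocks, construct independent copies, or appeal to another central limit theorem. For the criterion, we minimize over a fixed ball and read all three conclusions from one identity.

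The ingredients are classical, and the contribution is their arrangement. Blocks separated by gaps are due to Bernstein (1927). Slicing a random field along one coordinate appears in Bradley (1992) and Bradley and Tone (2017). Convexity and optimality conditions are standard tools for the Lasso (Knight and Fu (2000); Zou (2006); Bühlmann and van de Geer (2011)).

Thurman et al. (2015) list their hypotheses, (A.1)–(A.5), in an online supplement. That list was not available to us, so we do not claim an item-by-item match. We state our conditions in full and derive them from the usual conditions of the Guan and Loh (2007) framework, which those authors adopt.

Sections 2 and 3 introduce the model and the estimate. The theorem is stated in Section 4 and proved in Section 5, and Section 6 discusses its scope.

## 2. Model

Let $X$ be a simple point process on $\mathbb R^2$, observed in bounded Borel windows $D_n$ of area $m=|D_n|$. Its intensity is $\lambda(s)=\lambda(s;\beta^0)$, where
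$$\lambda(s;\beta)=\exp\{x(s)^T\beta\},\qquad x(s),\beta\in\mathbb R^p,$$
and $p$ is fixed. We write $\beta_{(j)}$ for the $j$th component of $\beta$. We split $\beta$ into its first $p_1$ components $\beta_1$ and the remainder $\beta_2$, split $x$ likewise, and suppose that $\beta_2^0=0$.

### 2.1. Cumulant densities

We assume that counts in bounded sets have finite fourth moments, and that the factorial cumulant densities $Q_1,\dots,Q_4$ exist. They are defined by the expansion
$$\log E\prod_{y\in X}\{1+\phi(y)\}=\sum_{k\ge1}\frac1{k!}\int\phi(s_1)\cdots\phi(s_k)\,Q_k(s_1,\dots,s_k)\,ds_1\cdots ds_k, \tag{2.1}$$
read formally up to order four, for bounded $\phi$ with bounded support (Daley and Vere-Jones (2003, Chapter 5)). Thus $Q_1=\lambda$ and $Q_2(s,u)=\lambda(s)\lambda(u)\{g(s,u)-1\}$, where $g$ is the pair correlation function. The case $g(s,u)=g(u-s)$ is the one in Thurman et al. (2015).

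### 2.2. Mixing

The strong mixing coefficient of two $\sigma$-fields is $\alpha=\sup|P(F\cap G)-P(F)P(G)|$, with $F$ in the first and $G$ in the second. Let $\alpha_n(k)$ be the supremum over $t\in\mathbb R$ of this coefficient for the points of $X\cap D_n$ with abscissa at most $t$ and those with abscissa at least $t+k$. It measures dependence across a vertical gap of width $k$.

We use the covariance inequality of Davydov (1968); see also Doukhan (1994, Section 1.2.2). There is a universal constant $c_0$ such that, if $V$ and $W$ are real or complex random variables measurable with respect to two $\sigma$-fields with coefficient $\alpha$, then
$$|\operatorname{Cov}(V,W)|\le c_0\,\alpha^{1/2}\,\|V\|_{L^4}\|W\|_{L^4}. \tag{2.2}$$
Here $\operatorname{Cov}(V,W)=E(VW)-E(V)E(W)$.

## 3. Statistical Inference

### 3.1. Estimating equations

Let $w$ be a deterministic weight function, possibly depending on $n$. The unweighted method has $w\equiv1$. The weighted quasi-log-likelihood is
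$$\ell_{\mathrm W}(\beta)=\sum_{y\in X\cap D_n}w(y)x(y)^T\beta-\int_{D_n}w(s)\lambda(s;\beta)\,ds .$$
Denote its gradient by $U(\beta)$. Its negative Hessian is the nonrandom matrix
$$H(\beta)=\int_{D_n}w(s)x(s)x(s)^T\lambda(s;\beta)\,ds .$$
For a bounded Borel function $f$ on $D_n$, put
$$S(f)=\sum_{y\in X\cap D_n}f(y)-\int_{D_n}f(s)\lambda(s)\,ds .$$
Then $ES(f)=0$ and $U(\beta^0)=S(wx)$.

### 3.2. Regularized estimating equations

The penalized criterion is
$$\ell_{\mathrm{PW}}(\beta)=-\ell_{\mathrm W}(\beta)+\nu\sum_{j=1}^p\gamma_j|\beta_{(j)}|, \tag{3.1}$$
where $\nu$ is either the number $N$ of observed events or the area $m$. The tuning parameters $\gamma_j\ge0$ depend on $n$ and may depend on the data. An unpenalized intercept is placed in the first block, with $\gamma_j=0$. Set
$$a_n=\max_{j\le p_1}\gamma_j,\qquad b_n=\min_{j>p_1}\gamma_j .$$
With the sign in (3.1), the "local maximizer" in the original statement of the theorem is to be read as a local minimizer.

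## 4. Asymptotic Properties

Define
$$A_n=\int_{D_n}w\,x_1x_1^T\lambda\,ds,\qquad B_n=\int_{D_n}w^2x_1x_1^T\lambda\,ds,$$
$$C_n=\int_{D_n}\int_{D_n}w(s)w(u)\,x_1(s)x_1(u)^T\lambda(s)\lambda(u)\{g(s,u)-1\}\,du\,ds,$$
and $\Sigma_n=mA_n^{-1}(B_n+C_n)A_n^{-1}$. We assume that there are constants $K,c>0$ such that the following hold, the bounds being required for all large $n$.

**(C.1)** $m\to\infty$, and each vertical line meets $D_n$ in a set of length at most $Km^{1/2}$.

**(C.2)** $\|x(s)\|\le K$ and $|w(s)|\le K$ on $D_n$.

**(C.3)** $\sup_{s_1\in D_n}\int_{D_n^{k-1}}|Q_k(s_1,\dots,s_k)|\,ds_2\cdots ds_k\le K$ for $k=2,3,4$.

**(C.4)** $\alpha_n(\delta m^{1/2})\to0$ for every $\delta>0$.

**(C.5)** All eigenvalues of $H(\beta^0)/m$ and of $(B_n+C_n)/m$ are at least $c$.

**Theorem 1.** *Suppose that* (C.1)–(C.5) *hold and that $a_n=O_p(|D_n|^{-1/2})$.*

(a) *There is an estimate $\hat\beta$ that is a local minimizer of $\ell_{\mathrm{PW}}$ with probability tending to 1 and satisfies*
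$$\|\hat\beta-\beta^0\|=O_p(|D_n|^{-1/2}+a_n).$$
*If $w\ge0$, it is the unique global minimizer with probability tending to 1.*

(b) *If also $|D_n|^{1/2}b_n\to\infty$ in probability, then $P(\hat\beta_2=0)\to1$.*

(c) *If, further, $a_n=o_p(|D_n|^{-1/2})$, then*
$$|D_n|^{1/2}\Sigma_n^{-1/2}(\hat\beta_1-\beta_1^0)\xrightarrow{d}N(0,I_{p_1\times p_1}).$$

The three parts give consistency, sparsity and asymptotic normality. For deterministic $\gamma_j$, the tuning rates, the conclusions and the matrix $\Sigma_n$ are those of Theorem 1 of Thurman et al. (2015).

Conditions (C.2), (C.3) and (C.5) are the customary boundedness, cumulant and nondegeneracy conditions. In particular, (C.5) holds if the two matrices have positive definite limits. Conditions (C.1) and (C.4) replace the usual requirements
$$|D_n|\asymp n^2,\qquad |\partial D_n|=O(n),\qquad \sup_{v>0}\frac{\alpha(v;k)}{v}=O(k^{-\epsilon})\ \text{ for some }\epsilon>2, \tag{4.1}$$
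where $\alpha(v;k)$ is the largest mixing coefficient between two sets of area at most $v$ at distance at least $k$.

These requirements imply ours. A line that meets $D_n$ also meets $\partial D_n$, so the projection of $D_n$ on either axis has length at most $|\partial D_n|=O(m^{1/2})$. This gives (C.1). Also,
$$\alpha_n(\delta m^{1/2})\le\alpha(m;\delta m^{1/2})=O(m^{1-\epsilon/2})\to0,$$
which is (C.4).

Sometimes $\alpha(v;k)$ is defined using only compact convex sets that are translates of each other. For connected windows this weaker version suffices. The projections are then intervals, so $D_n$ lies in a square of side $|\partial D_n|$ with sides parallel to the axes. The parts of $D_n$ on the two sides of a gap lie in two horizontal translates of this square, separated by the gap. The same bound follows, with $v=|\partial D_n|^2=O(m)$.

## 5. Proof of Theorem 1

Throughout, $n$ is large. The letter $C$ denotes constants that depend only on $K$, $\beta^0$, $p$ and the bound $M$ below. By (C.2), $\lambda$ lies between two positive constants on $D_n$.

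### 5.1. The score

**Lemma 1.** *If $|f|\le M$ and $f$ vanishes outside a Borel set $B\subset D_n$, then*
$$ES(f)^2\le C|B|,\qquad ES(f)^4\le C(|B|+|B|^2).$$
*Moreover, $\operatorname{Var}S(wx_1)=B_n+C_n$.*

*Proof.* Put $\phi=e^{tf}-1$ in (2.1) and compare coefficients of $t^r$. For $2\le r\le4$, the $r$th cumulant of $S(f)$ is
$$\kappa_r=\sum_{\{I_1,\dots,I_k\}}\int_{B^k}f(s_1)^{|I_1|}\cdots f(s_k)^{|I_k|}\,Q_k(s_1,\dots,s_k)\,ds_1\cdots ds_k,$$
where the sum is over the partitions of $\{1,\dots,r\}$. By (C.3) and the bound on $\lambda$, each term is at most $C|B|$ in absolute value. Now use $ES(f)^2=\kappa_2$ and $ES(f)^4=\kappa_4+3\kappa_2^2$. The formula for $\kappa_2$, applied to $f=w\,t^Tx_1$ with $t\in\mathbb R^{p_1}$, gives the last assertion. ∎

For a real random variable $Y$ with mean zero and a finite third absolute moment, put
$$\Delta(Y)=\big|Ee^{iY}-e^{-EY^2/2}\big| .$$
For two such variables,
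$$\Delta(Y)\le E|Y|^3, \tag{5.1}$$
$$\Delta(Y)\le\Delta(Y')+2\|Y-Y'\|_{L^2}, \tag{5.2}$$
$$\Delta(Y+Y')\le\Delta(Y)+\Delta(Y')+|\operatorname{Cov}(e^{iY},e^{iY'})|+|\operatorname{Cov}(Y,Y')| . \tag{5.3}$$

For (5.1), let $G$ be centered normal with the variance of $Y$. Taylor's formula gives $|Ee^{iY}-Ee^{iG}|\le(E|Y|^3+E|G|^3)/6$, and $E|G|^3\le2(EY^2)^{3/2}\le 2E|Y|^3$. Inequality (5.2) holds because $y\mapsto e^{iy}$ and $\sigma\mapsto e^{-\sigma^2/2}$ are 1-Lipschitz. For (5.3), the two covariances bound the errors made in replacing $Ee^{i(Y+Y')}$ and $e^{-E(Y+Y')^2/2}$ by the corresponding products. The products are then compared using $|ab-a'b'|\le|a-a'|+|b-b'|$, valid in the unit disc.

**Lemma 2.** *If $f_n$ are deterministic Borel functions on $D_n$ with $|f_n|\le M$, then $Z_n=m^{-1/2}S(f_n)$ satisfies $\Delta(Z_n)\to0$.*

*Proof.* Fix an integer $q\ge 1$, and take $n$ so large that $m\ge q$. Cut $D_n$ into $q$ pieces of equal area by vertical lines at $t_0<\dots<t_q$. Put $k=m^{1/2}/q^2$, and let $R_j$ be the part of $D_n$ with abscissa in $[t_{j-1}+k,\,t_j]$. Then $|R_j|\le m/q$. By (C.1), the part of $D_n$ outside all the $R_j$ has area at most $qk\cdot Km^{1/2}=Km/q$.

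Let $Y_j=m^{-1/2}S(f_n1_{R_j})$ and $T_j=Y_1+\dots+Y_j$. Lemma 1 gives
$$E(Z_n-T_q)^2\le C/q,\qquad EY_j^4\le C/q^2,\qquad ET_j^4\le C .$$
The variables $T_{j-1}$ and $Y_j$ are determined by the points on opposite sides of a gap of width $k$. Hence, by (2.2) and (C.4), both $\operatorname{Cov}(e^{iT_{j-1}},e^{iY_j})$ and $\operatorname{Cov}(T_{j-1},Y_j)$ tend to zero as $n\to\infty$.

Apply (5.2) once, (5.3) $q-1$ times, and (5.1) to each $Y_j$. Since $E|Y_j|^3\le (EY_j^4)^{3/4}\le Cq^{-3/2}$, we obtain
$$\Delta(Z_n)\le2\|Z_n-T_q\|_{L^2}+\sum_{j=1}^qE|Y_j|^3+o(1)\le Cq^{-1/2}+o(1).$$
Let $n\to\infty$, and then $q\to\infty$. ∎

### 5.2. The estimate

Lemma 1 gives $U(\beta^0)=O_p(m^{1/2})$ and $N=\int_{D_n}\lambda\,ds+O_p(m^{1/2})$. Thus, for either choice of $\nu$, the ratio $\nu/m$ lies between two positive constants with probability tending to 1.

By (C.2), there is a constant $L>0$ such that $\|H(\beta^0+h)-H(\beta^0)\|\le Lm\|h\|$ for $\|h\|\le1$. Put $\rho=\min\{1,c/(2L)\}$. By (C.5), the eigenvalues of $H(\beta)$ are at least $cm/2$ on the ball $\|\beta-\beta^0\|\le\rho$. So $\ell_{\mathrm{PW}}$ is strictly convex on this ball and has a unique minimizer there, which we call $\hat\beta=\beta^0+h$. With $\bar H=\int_0^1H(\beta^0+th)\,dt$, we have
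$$U(\hat\beta)=U(\beta^0)-\bar Hh,\qquad \|\bar H-H(\beta^0)\|\le Lm\|h\| . \tag{5.4}$$

*Proof of* (a). The function $t\mapsto\ell_{\mathrm{PW}}(\beta^0+th)$ on $[0,1]$ is smallest at $t=1$, so its left derivative there is at most zero. The penalty terms with $j>p_1$ are nondecreasing in $t$, because $\beta_2^0=0$. The others have total slope at least $-\nu a_np^{1/2}\|h\|$. Therefore $h^TU(\hat\beta)\ge-\nu a_np^{1/2}\|h\|$, and (5.4) gives
$$\tfrac12cm\|h\|^2\le h^T\bar Hh\le\|h\|\,\{\|U(\beta^0)\|+\nu a_np^{1/2}\}.$$
Hence $\|h\|=O_p(m^{-1/2}+a_n)=O_p(m^{-1/2})$. With probability tending to 1, $\hat\beta$ is therefore interior to the ball, and so is a local minimizer. If $w\ge0$, then $H(\beta)-e^{-K\|\beta-\beta^0\|}H(\beta^0)$ is nonnegative definite for every $\beta$. The criterion is then strictly convex on $\mathbb R^p$, and a local minimizer is the unique global one. ∎

When $\hat\beta$ is interior, the one-sided derivatives in each coordinate give
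$$|U_{(j)}(\hat\beta)|\le\nu\gamma_j,\qquad\text{with equality if }\hat\beta_{(j)}\ne0 . \tag{5.5}$$

*Proof of* (b). By (5.4), part (a) and $\|\bar H\|=O(m)$, we have $\|U(\hat\beta)\|=O_p(m^{1/2})$. If $\hat\beta$ is interior and $\hat\beta_2\ne0$, then (5.5) forces $\|U(\hat\beta)\|\ge\nu b_n$. Since $\nu b_n/m^{1/2}\to\infty$ in probability, this event has probability tending to zero. ∎

*Proof of* (c). With probability tending to 1, (5.5) holds and $h_2=0$. Consider the first $p_1$ rows of (5.4). Their left side is $O_p(\nu a_n)=o_p(m^{1/2})$ by (5.5). Replacing $\bar H$ by $H(\beta^0)$ changes their right side by at most $Lm\|h\|^2=O_p(1)$. Since $A_n$ is the leading block of $H(\beta^0)$,
$$A_nh_1=S(wx_1)+o_p(m^{1/2}).$$

Put $J_n=m\Sigma_n^{-1/2}A_n^{-1}$. The definition of $\Sigma_n$ says that $J_n\{(B_n+C_n)/m\}J_n^T=I$, so $\|J_n\|\le c^{-1/2}$ by (C.5). Consequently,
$$m^{1/2}\Sigma_n^{-1/2}h_1=m^{-1/2}J_nS(wx_1)+o_p(1).$$
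For fixed $t\in\mathbb R^{p_1}$, the functions $f_n=w\,t^TJ_nx_1$ are uniformly bounded, and $m^{-1/2}S(f_n)$ has variance exactly $\|t\|^2$ by Lemma 1. Lemma 2 now gives
$$E\exp\{i\,t^Tm^{-1/2}J_nS(wx_1)\}\to e^{-\|t\|^2/2}.$$
Lévy's continuity theorem and Slutsky's lemma finish the proof. ∎

## 6. Conclusions and Discussion

Under (C.1)–(C.5), the oracle property follows from a moment bound, a division of the window into strips, and the identity (5.4). Beyond elementary probability, the only result quoted is the covariance inequality (2.2). Parts (a) and (b) use only $m\to\infty$, (C.2), the case $k=2$ of (C.3), and the bound on $H(\beta^0)$ in (C.5).

The geometry of the window and the mixing condition enter only through Lemma 2. Because the number of strips is fixed first, the gaps are a fixed fraction of $m^{1/2}$, and (C.4) needs no rate. This condition concerns two large sets. We make no claim under the different, Bolthausen-type conditions in which one of the two sets has bounded size.

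Random tuning parameters required no extra argument. For example, let $\tilde\beta$ be the estimate in part (a) with no penalty, and fix $\gamma>0$. For the penalized coordinates take $\gamma_j=\gamma\log N/(N|\tilde\beta_{(j)}|)$, as proposed by Thurman et al. (2015), with $\gamma_j=1$ where this is undefined. If the penalized components of $\beta_1^0$ are nonzero, part (a) for $\tilde\beta$ gives $a_n=O_p(m^{-1}\log m)$ and $b_n^{-1}=O_p(m^{1/2}/\log m)$. All three conclusions therefore hold. Estimated weight functions, selection of $\gamma$ by an information criterion, and a growing number of covariates are not treated here.
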